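# Sharp Asymptotic Exactness of Bidirectional Guidance: Optimal Rates and a One-Third Threshold for Diffusion Inpainting

Claude

*Autonomous unpublished manuscript*

## Abstract

LanPaint inpaints with a pretrained diffusion model by running Langevin dynamics with a bidirectional guided (BiG) score. Its main theorem gives a stationary error of order $\sigma=\sqrt{1-\bar\alpha_t}$, assuming that the dynamics converges. We determine the true order. Over densities equal to a standard Gaussian times a $\beta$-Hölder factor bounded above and below, the worst-case total variation error of the inpainted region is of exact order
$$\sigma^{\min\{(3\beta-1)_+,\;\beta,\;2\}}$$
for every guidance scale. The unmodified dynamics is thus second-order accurate on smooth data, and it is asymptotically exact on the class if and only if $\beta>1/3$. Above this threshold we prove convergence at a rate independent of the noise level. At the threshold we construct a density on which exactness fails. For general Lipschitz scores we identify the joint stationary law up to $O(\sigma^2)$, with explicit constants. Finally, an extrapolated score attains $O(\sigma^\beta)$ for every $\beta>0$, which is optimal up to a logarithm for polynomially accurate scores.

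## 1 Introduction

A diffusion model supplies the scores of a joint law $p(x,y)$ at positive noise levels. Inpainting asks for a sample of the missing region $x$ given an observed region $y=y_o$. A training-free method must produce this sample from the joint scores alone.

Zheng, Lan and Wang (2025) proposed LanPaint for this task. At each noise level $\sigma$ it runs a Langevin dynamics in which the two regions guide each other. Their Theorem 4.1 states that the dynamics settles within $O(\sigma)$ of an explicit law, which becomes the desired conditional at $\sigma=0$. The argument is perturbative and assumes a scaling of the scores and a spectral gap. The statement specifies neither a norm nor a regularity class. Since the BiG drift is not a gradient, its equilibrium has no Gibbs formula. We ask:

<p align="center"><i>How far is this equilibrium from the conditional law, and when does the distance vanish?</i></p>

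In this work we prove three results.

**(1) The sharp rate (Theorem 4.1).** For $\beta$-Hölder data, the worst-case error of the inpainted region has the following order.

| Smoothness | $\beta\le 1/3$ | $1/3<\beta\le 1/2$ | $1/2\le\beta\le2$ | $\beta\ge2$ |
|---|---|---|---|---|
| Error | $1$ | $\sigma^{3\beta-1}$ | $\sigma^\beta$ | $\sigma^2$ |

This improves on $O(\sigma)$ for every $\beta>1$ and squares it for $\beta\ge2$. For $\beta>1/3$ we also remove the convergence assumption: Langevin time $O(\log(1/\sigma))$ suffices.

**(2) The joint stationary law (Theorem 4.2).** For Lipschitz scores, a different explicit law approximates the equilibrium to order $\sigma^2$, and its inpainted marginal to order $\sigma^3$.

**(3) A sampler with no threshold and no saturation (Theorem 4.3).** Extrapolating the score across noise levels gives error $O(\sigma^\beta)$ for all $\beta>0$, without training or backpropagation.

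## 2 Related Works

### 2.1 Training-Free Conditional Sampling

**Langevin methods.** LanPaint builds on RePaint (Lugmayr et al., 2022) and its Langevin formulation (Cornwall et al., 2024). More recently, Zhao et al. (2026) analysed a corrected RePaint scheme. With exact velocities and under regularity assumptions, its total variation error after $N$ steps, averaged over observations, is $O(N^{-1/4})$. Aghapour et al. (2026) combine projected Langevin dynamics with guided denoising. They bound the relative entropy by an initialization term plus a conditional mutual information.

**Particles and inverse problems.** Consistency is known for sequential Monte Carlo (Wu et al., 2023), for a plug-and-play sampler (Xu and Chi, 2024), and for a DDIM-type sampler with noisy linear measurements (Jiao et al., 2026). General posterior sampling is hard under cryptographic assumptions (Gupta et al., 2024).

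These results concern other algorithms. To our knowledge, neither a sharp rate nor a smoothness threshold was known for the BiG dynamics.

### 2.2 Multiscale Dynamics

We use the corrector method of homogenization (Pavliotis and Stuart, 2008). Our counterexample is a Brownian ratchet, in which a fluctuating potential creates a net drift (Reimann, 2002). The exponent $3\beta-1$ comes from a cubic flux, as in the proof of energy conservation for the Euler equations by Constantin, E and Titi (1994). The exponent $1/3$ also appears for rough time-dependent drifts in Delarue and Diel (2016).

The law in Theorem 4.2 has the form of a two-temperature steady state with a negative temperature ratio. Such states are known for widely separated time scales (Coolen et al., 1993; Alberici et al., 2024). Our proof of that theorem uses the conditional entropy estimates of Legoll and Lelièvre (2010).

Richardson extrapolation of scores in the noise level appears in Leban (2025). The lower bound in Theorem 4.3 adapts the two-point argument for Gaussian deconvolution (Fan, 1991).

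## 3 Background

### 3.1 The Diffusion Model

Let $z=(x,y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$, with $d_x,d_y\ge1$. Throughout, $Z$ is a standard Gaussian vector and $\varphi$ is its density. Put
$$a=\sqrt{\bar\alpha_t}=e^{-t/2},\qquad \sigma=\sqrt{1-\bar\alpha_t}.$$
For $z_0\sim p_0$, the noised variable $z_t=az_0+\sigma Z$ has density $p_t$ and score $(s_x,s_y)=\nabla\log p_t$.

Fix $y_o$. The target is $\pi_0=p_0(\cdot\mid y_o)$. Its noised version $\pi_t$ is the law of $x_t$ given $y_0=y_o$.

### 3.2 Inpainting with the BiG Score

For a guidance scale $\lambda>-1$ and a fixed $t>0$, the BiG dynamics is
$$dx=s_x\,d\tau+\sqrt2\,dW^x,\qquad dy=\Big[(1+\lambda)\frac{ay_o-y}{\sigma^2}-\lambda s_y\Big]d\tau+\sqrt2\,dW^y. \tag{1}$$
We write $\rho_t$ for a stationary law and $\rho_t^x$ for its $x$-marginal. The estimate of Zheng et al. (2025) is $\rho_t=q_{\lambda,t}+O(\sigma)$, where
$$q_{\lambda,t}(x,y)\propto p_t(x\mid y)\,\frac{p_t(y\mid y_o)^{1+\lambda}}{p_t(y)^\lambda},\qquad p_t(\cdot\mid y_o)=\mathcal N(ay_o,\sigma^2I).$$

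### 3.3 Hölder Data

Write $\beta=n+\theta$ with $n\ge0$ an integer and $0<\theta\le1$. Let $\|U\|_{C^\beta}$ be the largest of the sup norms of the derivatives of orders $0,\dots,n$ and the $\theta$-Hölder constants, over distances at most one, of those of order $n$. For $K>1$ define
$$\mathcal P_\beta(K)=\{p_0\propto\varphi U:\ U\ge1/K,\ \|U\|_{C^\beta}\le K\}.$$
Classes of this type are used in the statistical theory of diffusion models (Fu et al., 2024). They contain multimodal densities.

By reversibility of the forward process,
$$p_t\propto\varphi\,e^{f_t},\qquad e^{f_t(z)}=U_t(z):=\mathbb E\,U(az+\sigma Z).$$
The drift of (1) is therefore
$$\Big(-x+\nabla_xf_t,\ \ -\frac{y-m}{\varepsilon^2}-\lambda\nabla_yf_t\Big),\qquad \varepsilon^2=\frac{\sigma^2}{1+\lambda a^2},\quad m=\frac{(1+\lambda)a\,y_o}{1+\lambda a^2}. \tag{2}$$
Here $\varepsilon\asymp\sigma$ and $m=y_o+O(\sigma^2)$. Set $\gamma=\mathcal N(m,\varepsilon^2I)$.

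For fixed $t$, (2) is a stable affine field plus a bounded Lipschitz field. The Lyapunov criterion for nondegenerate diffusions (Khasminskii, 2012, Chapter 4) gives a unique stationary law, and this law has finite second moments.

## 4 Methodology

### 4.1 The Sharp Rate of Bidirectional Guidance

Let $\kappa(\beta)=\min\{(3\beta-1)_+,\beta,2\}$.

**Theorem 4.1 (Sharp Asymptotic Exactness).** *Fix $\beta>0$, $K>1$, $\lambda>-1$, $y_o$ and the dimensions. There are $c,C,t_0>0$, depending only on these, such that (a) and (b) hold for $0<t\le t_0$.*

*(a) The error of the inpainted region satisfies*
$$c\,\sigma^{\kappa(\beta)}\le\sup_{p_0\in\mathcal P_\beta(K)}\mathrm{TV}(\rho_t^x,\pi_0)\le C\sigma^{\kappa(\beta)}.$$
*Both inequalities also hold with $\pi_t$ in place of $\pi_0$.*

*(b) Let $\beta>1/3$ and $p_0\in\mathcal P_\beta(K)$. If the initial law has density $h_0$ with respect to $\varphi\otimes\gamma$, then the law $\rho_{t,\tau}$ of (1) at Langevin time $\tau$ satisfies*
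$$\mathrm{TV}(\rho_{t,\tau},\rho_t)\le C\sigma^{-2}e^{-c\tau}\|h_0\|_{L^2(\varphi\otimes\gamma)}.$$
*Moreover, $\mathrm{TV}(\rho_t,q_{\lambda,t})\le C\sigma^{\min\{\kappa(\beta),1\}}$.*

*(c) There is a single $p_0\in\mathcal P_{1/3}(K)$ with $\limsup_{t\to0}\mathrm{TV}(\rho_t^x,\pi_0)>0$.*

(Proof in Appendices A and B.)

The threshold arises as follows. Hölder data can oscillate with amplitude $\sigma^\beta$ on the scale $\sigma$. Expand the resulting mean force on $x$ in powers of this amplitude. The linear term is a gradient. A direct estimate of the quadratic term gives $\sigma^{2\beta-1}$, but this term is the divergence of a tensor of size $\sigma^{2\beta}$, which makes it harmless (Lemma A.1). The cubic term does not cancel, and it produces a drift of size $\sigma^{3\beta-1}$ (Lemma B.1).

The density in (c) is continuous and within constant factors of a Gaussian. Asymptotic exactness therefore needs a regularity hypothesis even for such well-behaved data.

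### 4.2 The Joint Stationary Law

The $O(\sigma)$ bound on the distance to $q_{\lambda,t}$ cannot itself be improved. For $p_0\in\mathcal P_3(K)$, Appendix A.4 shows
$$\mathrm{TV}(\rho_t,q_{\lambda,t})=\sigma\sqrt{\frac{1+\lambda}{2\pi}}\ \mathbb E_{\pi_0}\big|\nabla_y\log p_0(x\mid y)|_{y=y_o}\big|+o(\sigma). \tag{3}$$
Second-order joint accuracy thus requires a different law. For $\lambda>0$, define $\hat\mu(x,y)=\hat\nu(x)\hat\mu(y\mid x)$ by
$$\hat\mu(y\mid x)\propto\frac{p_t(y\mid y_o)^{1+\lambda}}{p_t(x,y)^\lambda},\qquad \hat\nu(x)\propto\Big(\int\frac{p_t(y\mid y_o)^{1+\lambda}}{p_t(x,y)^\lambda}\,dy\Big)^{-1/\lambda}.$$
The next theorem does not require $p_0\in\mathcal P_\beta(K)$.

**Theorem 4.2 (Second-Order Stationary Law).** *Let $\lambda>0$, $\|\nabla^2\log p_t\|_{\rm op}\le L$ and $L\sigma^2\le1/2$. Suppose that $\hat\nu$ has Poincaré constant at most $C_P$. Every stationary law $\rho_t$ of (1) with finite second moment satisfies*
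$$\mathrm{TV}(\rho_t^x,\hat\nu)\le L^2\sqrt{\frac{2C_Pd_y}{1+\lambda}}\;\sigma^3,\qquad \mathrm{TV}(\rho_t,\hat\mu)\le L\sqrt{d_y}\,\sigma^2+\mathrm{TV}(\rho_t^x,\hat\nu).$$
*If the same $L$ and $C_P$ work for all small $t$, $\log p_0$ has bounded Hessian, and $\pi_0$ is sub-Gaussian, then $\mathrm{TV}(\rho_t^x,\pi_0)=O(\sigma^2)$.*

(Proof in Appendix C.)

### 4.3 An Extrapolated Score

Holding $y$ at $y_o$ makes the drift a gradient, which removes the ratchet. Combining noise levels removes the saturation at $\sigma^2$. For an integer $k>\beta/2$, consider
$$dx=\sum_{j=1}^k(-1)^{j-1}\binom kj\,s_x(x,y_o,jt)\,d\tau+\sqrt2\,dW,\qquad x|_{\tau=0}\sim\varphi. \tag{4}$$

**Theorem 4.3 (Arbitrary Order).** *Fix $\beta>0$, $K>1$, $y_o$, the dimensions and $k>\beta/2$, and let $t$ be small.*

*(a) Uniformly over $\mathcal P_\beta(K)$, the law of (4) at time $\tau$ is within $C(\sigma^\beta+e^{-c\tau})$ of $\pi_0$ in total variation.*

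*(b) Fix $n>0$. Consider any sampler that is given only $y_o$ and estimates of the scores at times $t'\ge t$, with uniform error at most $\sigma^n$. Its worst-case total variation error over $\mathcal P_\beta(K)$ and over such estimates is at least $c_n\sigma^\beta(\log(1/\sigma))^{-\beta/2}$.*

(Proof in Appendix D.)

By Girsanov's theorem, a score error $\sigma^n$ changes the law of (1) or (4) at time $\tau$ by $O(\sigma^n\sqrt\tau)$. For $n>\beta$ and $\tau\asymp\log(1/\sigma)$, our upper bounds therefore hold in the model of part (b). In that model, up to logarithms, (4) is optimal for every $\beta$, and the BiG dynamics is optimal exactly for $1/2\le\beta\le2$.

## 5 Conditional Gaussian: The Role of the Guidance Scale

We work out one benchmark analytically. Let $p_0$ be a nondegenerate Gaussian, let $\lambda>0$, and fix $t$ with $L\sigma^2\le1/2$. The drift of (1) is affine. It is contractive for the quadratic form $\lambda|x|^2+|y|^2$, because the cross terms cancel and $\lambda L<(1+\lambda)/\sigma^2$. Hence $\rho_t$ exists and is Gaussian.

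Write the law of $ay_0$ given $x_t=x$ as $\mathcal N(M(x),\Sigma)$. A Gaussian integral gives
$$\hat\nu(x)\propto p_t(x)\,\mathcal N\Big(ay_o\,\Big|\,M(x),\ \Sigma+\frac{\sigma^2}{1+\lambda}I\Big).$$
Omitting the term $\sigma^2I/(1+\lambda)$ gives $\pi_t$. So guidance divides the effective noise variance of the observation by $1+\lambda$.

We may take $C_P=\|\mathrm{Cov}(x_t)\|_{\rm op}$. Theorem 4.2 then gives $\mathrm{TV}(\rho_t^x,\pi_t)=O(\lambda^{-1/2})$ as $\lambda\to\infty$. On Gaussian data, strong guidance is exact in the limit at a fixed positive noise level.

## Limitation and Future Work

Like the theorem we improve, our results concern continuous-time overdamped dynamics at a fixed diffusion time. They do not cover LanPaint's momentum solver, its outer ODE steps, or runs with a few inner iterations. We do not track the dependence on dimension and $K$ in Theorems 4.1 and 4.3. Theorem 4.2 has explicit constants, but it assumes a stationary law and a Poincaré inequality. Whether the ratchet matters for trained image models is an open empirical question.

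## Appendix A. Convergence and Upper Bounds

Throughout, $t$ is small. Implicit constants depend only on the parameters of Theorem 4.1 and on the order of differentiation. Put
$$b=\min\{\beta,1\},\qquad \eta=\sigma^b,\qquad G=\eta/\sigma\ge1,\qquad \omega=1+|y-m|/\varepsilon.$$
Let $\langle\cdot\rangle$ denote integration in $y$ against $\gamma$. Each moment of $\omega$ under $\gamma$ is a constant.

### A.1 A Product Reference Law

We have $1/K\le U_t\le K$ and $\|U_t\|_{C^\beta}\le K$. Place derivatives on $U$ as far as possible, and the remaining ones on the Gaussian kernel, whose derivatives integrate to zero. This gives $|\nabla^jU_t|\lesssim\sigma^{-(j-\beta)_+}$. The chain rule and superadditivity of $j\mapsto(j-\beta)_+$ then give
$$\|f_t\|_{C^\beta}\lesssim1,\qquad|\nabla^jf_t|\lesssim\sigma^{-(j-\beta)_+}\le\eta\sigma^{-j}\quad(j\ge1). \tag{5}$$

Define
$$F=\langle f_t\rangle,\qquad g=f_t-F,\qquad \nu\propto\varphi e^F,\qquad \mu=\nu\otimes\gamma.$$
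Then $\langle g\rangle=0$ and $|g|\lesssim\eta\omega$. The drift (2) equals $\nabla\log\mu+v$, where
$$v=(\nabla_xg,-\lambda\nabla_yg),\qquad |v|\lesssim G.$$

We claim that
$$\mathrm{TV}(\nu,\pi_0)+\mathrm{TV}(\pi_t,\pi_0)\lesssim\sigma^{\min\{\beta,2\}},\qquad \mathrm{TV}(q_{\lambda,t},\mu)\lesssim\eta. \tag{6}$$
By Taylor's formula, a centred Gaussian average of width $O(\sigma)$ changes a $C^\beta$ function by $O(\sigma^{\min\{\beta,2\}})$. Apply this to $f_t$ and then to $U$. Also $|U(ax,am)-U(x,y_o)|\lesssim\sigma^{2b}(1+|x|)$, and $2b\ge\min\{\beta,2\}$. Hence
$$|F(x)-\log U(x,y_o)|\lesssim\sigma^{\min\{\beta,2\}}(1+|x|).$$
Both functions are bounded, so the estimate for $\nu$ follows. The same argument applies to $\pi_t\propto\varphi(x)\,\mathbb E U(ax+\sigma Z,y_o)$.

Finally, with $\bar U_t(y)=\int U_t(x,y)\varphi(x)\,dx$,
$$\frac{dq_{\lambda,t}}{d\mu}\propto\exp\Big(g-(1+\lambda)\log\frac{\bar U_t(y)}{\bar U_t(m)}\Big). \tag{7}$$
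The exponent is bounded and is $O(\eta\omega)$. This proves (6).

### A.2 The Corrector and the Quadratic Cancellation

**Lemma A.1.** *There is a smooth function $w$ with $\langle w\rangle=0$, $|w|\lesssim\eta\omega$ and $|\nabla w|\lesssim G\omega$ such that*
$$\operatorname{div}\big(\gamma\,(v-\nabla w)\big)=0,\qquad \langle w\nabla_xg\rangle=\operatorname{div}_xS,$$
*where $S(x)$ is a symmetric matrix field with $|S|\lesssim\eta^2$.*

*Proof.* Let $\mathcal B=\Delta_y-\varepsilon^{-2}(y-m)\cdot\nabla_y$, and let $P_s$ be the semigroup of $\Delta_x+\mathcal B$. It satisfies $\nabla_xP_s=P_s\nabla_x$ and $\nabla_yP_s=e^{-s/\varepsilon^2}P_s\nabla_y$.

By (5), a derivative of $P_sg$ of order $j$ that involves $y$ is $O(e^{-s/\varepsilon^2}\eta\sigma^{-j})$. A pure $x$-derivative of order $j\ge0$ has zero $\gamma$-mean, so it is at most $C\varepsilon\omega$ times its Lipschitz constant in $y$. Therefore $\chi=-\int_0^\infty P_sg\,ds$ satisfies
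$$(\Delta_x+\mathcal B)\chi=g,\qquad\langle\chi\rangle=0,\qquad|\nabla^j\chi|\lesssim\eta\sigma^{2-j}\omega\quad(j\ge0).$$

Set
$$w=(\Delta_x-\lambda\mathcal B)\chi=(1+\lambda)\Delta_x\chi-\lambda g.$$
The bounds on $w$ follow. Since $\Delta_x$ and $\mathcal B$ commute, $(\Delta_x+\mathcal B)w=(\Delta_x-\lambda\mathcal B)g$. This is the first identity.

For the second, write $\partial_i=\partial_{x_i}$ and $\chi_l=\partial_{y_l}\chi$. Gaussian integration by parts gives
$$\langle\Delta_x\chi\,\partial_ig\rangle=\tfrac12\partial_i\langle(\Delta_x\chi)^2\rangle-\sum_l\langle\Delta_x\chi_l\,\partial_i\chi_l\rangle.$$
Moreover,
$$\Delta_x\chi_l\,\partial_i\chi_l=\sum_j\partial_j(\partial_i\chi_l\,\partial_j\chi_l)-\tfrac12\partial_i|\nabla_x\chi_l|^2.$$
So the identity holds with
$$S=\frac12\Big\langle(1+\lambda)\Big((\Delta_x\chi)^2+\sum_l|\nabla_x\chi_l|^2\Big)-\lambda g^2\Big\rangle I-(1+\lambda)\sum_l\langle\nabla_x\chi_l\otimes\nabla_x\chi_l\rangle.$$
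Every term is $O(\eta^2)$. ∎

### A.3 Fokker–Planck Energy Estimates

Assume $\beta>1/3$. Let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\mu)$.

The ratio $\nu/\varphi$ is bounded above and below. The standard Gaussian inequalities (Bakry et al., 2014) therefore give, for $\psi=\psi(x)$,
$$\Big\|\psi-\int\psi\,d\nu\Big\|\lesssim\|\nabla\psi\|,\qquad \big\||x|\psi\big\|\lesssim\|\psi\|+\|\nabla\psi\|,\qquad\|\nabla^2\psi\|\lesssim\|\Delta\psi-x\cdot\nabla\psi\|. \tag{8}$$

The density $h$ of the process with respect to $\mu$ solves
$$(\partial_\tau h,\psi)=(hv-\nabla h,\nabla\psi),\qquad\psi\in H^1(\mu). \tag{9}$$
Since $v$ is bounded, the associated form is closed and sectorial. It generates an analytic semigroup on $L^2(\mu)$ (Ouhabaz, 2005, Chapter 1), so solutions are smooth in $\tau>0$ with values in $H^1(\mu)$. We allow signed solutions, and write $M=\int h\,d\mu$ for the conserved mass.

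Decompose
$$H=\langle h\rangle,\qquad \tilde H=H-M,\qquad k=h-H=Hw+r,$$
and put
$$R=\|\nabla r\|,\qquad D=\|\nabla H\|+G\|H\|.$$
Since $\langle r\rangle=0$, the Poincaré inequality for $\gamma$ gives $\|r\|\le\varepsilon R$. Since $\mu$ is a product, multiplying a function of $x$ by $\omega$ changes its norm by a constant factor. Together with (5) and (8), this gives
$$G\|r\|\lesssim\eta R,\qquad G\|k\|\lesssim\eta(G\|H\|+R),\qquad\|\nabla H+H\nabla\log\nu\|\lesssim D. \tag{10}$$

Testing (9) with $\psi=\psi(x)$ yields
$$(\partial_\tau H,\psi)=(\mathcal F-\nabla H,\nabla\psi),\qquad \mathcal F=\langle k\nabla_xg\rangle=H\operatorname{div}S+\langle r\nabla_xg\rangle. \tag{11}$$
By (10), $\|\mathcal F\|\lesssim\eta(G\|H\|+R)$.

**Step 1: the marginal.** Taking $\psi=\tilde H$ in (11) gives
$$\frac d{d\tau}\|\tilde H\|^2\le-\|\nabla H\|^2+C\eta^2(G^2\|H\|^2+R^2). \tag{12}$$

**Step 2: the remainder.** Let $V=v-\nabla w$. Then
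$$hv-\nabla h=HV+kv-(1+w)\nabla H-\nabla r.$$
Since $\langle r\rangle=0$, we have $(\nabla H,\nabla r)=0$ and $(\partial_\tau H,r)=0$. Hence
$$\frac12\frac d{d\tau}\|r\|^2=-R^2+(HV,\nabla r)+(kv-w\nabla H,\nabla r)-(\partial_\tau H,\langle wr\rangle).$$
We bound the last three terms.

- Lemma A.1 gives $(HV,\nabla r)=-(rV_x,\nabla H+H\nabla\log\nu)$. Since $|V|\lesssim G\omega$, this is $O(\eta RD)$ by (10).
- The next term is $O(\eta R(D+R))$ by (10).
- We have $\|\nabla\langle wr\rangle\|\lesssim G\|r\|+\eta R\lesssim\eta R$. By (11), the last term is also $O(\eta R(D+R))$.

For small $\eta$, Young's inequality gives
$$\frac d{d\tau}\|r\|^2\le-R^2+C\eta^2D^2. \tag{13}$$

**Step 3: a negative norm of the marginal.** Let $\Psi(x)$ be the solution with zero $\nu$-mean of
$$-(\Delta+\nabla\log\nu\cdot\nabla)\Psi=\tilde H,$$
and put $\mathcal E_0=(\tilde H,\Psi)=\|\nabla\Psi\|^2$. By (8), $\|\nabla\Psi\|\lesssim\|\tilde H\|$. Since $\Delta\Psi-x\cdot\nabla\Psi=-\tilde H-\nabla F\cdot\nabla\Psi$, we also have $\|\nabla^2\Psi\|\lesssim G\|\tilde H\|$.

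Equation (11) gives $\frac12\mathcal E_0'=-\|\tilde H\|^2+(\mathcal F,\nabla\Psi)$. Now use the cancellation and integrate by parts:
$$(H\operatorname{div}S,\nabla\Psi)=-(HS,\nabla^2\Psi)-\big(S(\nabla H+H\nabla\log\nu),\nabla\Psi\big)=O(\eta^2D\|\tilde H\|).$$
The other part of $\mathcal F$ contributes $O(\eta R\|\tilde H\|)$. Thus
$$\mathcal E_0'\le-\|\tilde H\|^2+C\eta^2R^2+C\eta^4D^2. \tag{14}$$

**Step 4: the combined energy.** Take one constant $C\ge1$ in (12)–(14). Set $A_1=C+2$, $A_2=2C(1+A_1)$ and
$$\mathcal E=\mathcal E_0+A_1\eta^2\|r\|^2+A_2\eta^4\|\tilde H\|^2.$$
Add the three inequalities with these weights, using $D^2\le2\|\nabla H\|^2+2G^2\|H\|^2$. The terms in $\|\nabla H\|^2$ cancel. The coefficient of $R^2$ is $\eta^2(-2+CA_2\eta^4)\le-\eta^2$. Therefore
$$\mathcal E'\le-\|\tilde H\|^2-\eta^2R^2+C'\eta^4G^2\|H\|^2.$$
Here $\|H\|^2=\|\tilde H\|^2+M^2$, and $\eta^2G=\sigma^{3b-1}\to0$ because $\beta>1/3$. For small $t$ we conclude that
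$$\mathcal E'\le-\tfrac12\|\tilde H\|^2-\eta^2R^2+C'\eta^4G^2M^2. \tag{15}$$

### A.4 Conclusion

**Convergence.** If $M=0$, then (15) gives $\mathcal E'\le-c\mathcal E$, and $\eta^4\|h\|^2\lesssim\mathcal E\lesssim\|h\|^2$. Hence
$$\|h_\tau\|\lesssim\eta^{-2}e^{-c\tau}\|h_0\|.$$
For a probability density, apply this to the differences $h_{\tau+s}-h_\tau$ with $0\le s\le1$. It follows that $h_\tau$ converges in $L^2(\mu)$, at the same rate, to a stationary probability density. By uniqueness the limit is $d\rho_t/d\mu$. Since $\eta\ge\sigma$ and $\mu\asymp\varphi\otimes\gamma$, this proves the convergence bound in (b).

**Stationary error.** Apply (15) to $h=d\rho_t/d\mu$, for which $\mathcal E'=0$ and $M=1$. We obtain
$$\|H-1\|\lesssim\sigma^{3b-1},\qquad\|r\|\lesssim\eta^2,\qquad\|k\|\lesssim\eta. \tag{16}$$
Since $H=d\rho_t^x/d\nu$, (6) and (16) prove the upper bounds in (a) and the joint bound in (b). For $\beta\le1/3$ the upper bound in (a) is trivial.

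**Proof of (3).** For $\beta=3$ we have $|\nabla_y\Delta_xg|\lesssim1$, so the construction of $\chi$ gives $|\Delta_x\chi|\lesssim\sigma^3\omega$. By (16) and Taylor's formula,
$$h=1-\lambda(y-m)\cdot\nabla_yf_t(x,m)+O(\sigma^2)\quad\text{in }L^1(\mu).$$
Expanding (7) in the same way gives
$$\frac{dq_{\lambda,t}}{d\mu}-h=(1+\lambda)(y-m)\cdot\nabla_y\log p_t(x\mid y)|_{y=m}+O(\sigma^2).$$
Take half the $L^1(\mu)$ norm and use $\varepsilon\sim\sigma/\sqrt{1+\lambda}$. ∎

## Appendix B. Lower Bounds and Failure at the Threshold

Our factors $U$ depend only on the first coordinates of $x$ and $y$. These two coordinates evolve autonomously, and projection does not increase total variation. We may therefore take $d_x=d_y=1$.

### B.1 The Range $\beta\ge1/2$

Let $\ell=\sigma$ if $\beta\le2$, and $\ell=1$ otherwise. Put $\vartheta=\ell^{\beta-2}\sigma^2=\sigma^{\min\{\beta,2\}}$. For a small constant $c_0$, the factor
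$$U=1+c_0\ell^\beta\sin x\,\Big(1-\cos\frac{y-y_o}\ell\Big)$$
defines a member of $\mathcal P_\beta(K)$ with $\pi_0=\pi_t=\varphi$. Its smoothing is $U_t=1+Y(y)\sin(ax)$, where
$$Y(y)=c_0\ell^\beta e^{-\sigma^2/2}\Big(1-e^{-\sigma^2/(2\ell^2)}\cos\frac{ay-y_o}\ell\Big),\qquad\vartheta\lesssim Y\lesssim\vartheta\omega^2.$$
Hence $F=\langle Y\rangle\sin(ax)+O(\vartheta^2)$, and so $\mathrm{TV}(\nu,\varphi)\gtrsim\vartheta$.

In this example $\langle|\partial_xg|^2\rangle\lesssim\vartheta^2$. At stationarity, (8), (11) and (16) give
$$\|H-1\|\lesssim\|\nabla H\|\le\|\mathcal F\|\lesssim\vartheta\|k\|\lesssim\vartheta\eta.$$
Thus $\mathrm{TV}(\rho_t^x,\varphi)\gtrsim\vartheta$, as required.

### B.2 The Cubic Drift

Use the fast variables $\xi=x/\varepsilon$, taken modulo $2\pi$, and $u=(y-m)/\varepsilon$. Let $[\cdot]$ denote the average over uniform $\xi$ and standard Gaussian $u$. Define
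$$\mathsf N=-\partial_u^2+u\partial_u,\qquad\mathcal L_0=\partial_\xi^2-\mathsf N,\qquad\mathcal M_Q=Q_\xi\partial_\xi-\lambda Q_u\partial_u.$$
For small $\delta>0$ take
$$\Theta=\sin2\xi+\sin u\cos\xi,\qquad Q=\log(1+\delta\Theta).$$

**Lemma B.1.** *There is a constant $J_*>0$, depending only on $\lambda$, and a smooth $\theta(\xi,u)$ with $|\nabla\theta|\lesssim\delta$ and $|\theta|\lesssim\delta(1+|u|)$, such that uniformly*
$$Q_\xi+(\mathcal L_0+\mathcal M_Q)\theta=J_*\delta^3+O(\delta^4).$$

*Proof.* For $p\in C_b^\infty$, let $\mathcal Rp=\int_0^\infty(e^{s\mathcal L_0}p-[p])\,ds$. Then $-\mathcal L_0\mathcal Rp=p-[p]$ and $[\mathcal Rp]=0$.

Each derivative of $e^{s\mathcal L_0}p$ of order $j\ge1$ is $O(e^{-s}\|p\|_{C^j})$. Indeed, a $u$-derivative produces a factor $e^{-s}$, and a $\xi$-derivative has zero mean on the circle, where the heat semigroup decays exponentially. So the derivatives of $\mathcal Rp$ of order $j\ge1$ are $O(\|p\|_{C^j})$.

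Put
$$\theta_1=\mathcal RQ_\xi,\qquad\theta_2=\mathcal R\mathcal M_Q\theta_1,\qquad\theta_3=\mathcal R\mathcal M_Q\theta_2,\qquad \theta=\theta_1+\theta_2+\theta_3.$$
Each $\theta_i$ has mean zero, and its derivatives of positive order are $O(\delta^i)$. This gives the bounds on $\theta$. Since $[Q_\xi]=0$, telescoping gives
$$Q_\xi+(\mathcal L_0+\mathcal M_Q)\theta=[\mathcal M_Q\theta_1]+[\mathcal M_Q\theta_2]+\mathcal M_Q\theta_3.$$
The last term is $O(\delta^4)$.

The operator $T=\mathcal R(-\partial_\xi^2-\lambda\mathsf N)$ is self-adjoint and commutes with $\partial_\xi$. Integration by parts gives $[\mathcal M_Q\mathcal Rp]=[p\,TQ]$. Consequently
$$[\mathcal M_Q\theta_1]=[Q_\xi\,TQ]=0.$$
Since $Q=\delta\Theta+O(\delta^2)$ in each $C^j$, we also get
$$[\mathcal M_Q\theta_2]=J_*\delta^3+O(\delta^4),\qquad J_*=[\,T\Theta\cdot\mathcal M_\Theta\mathcal R\Theta_\xi\,].$$

To evaluate $J_*$, let $\zeta=\sin u$, $\zeta_1=(1+\mathsf N)^{-1}\zeta$ and $\zeta_2=(1-\lambda\mathsf N)\zeta_1$. Then
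$$T\Theta=\sin2\xi+\zeta_2\cos\xi,\qquad\mathcal R\Theta_\xi=\tfrac12\cos2\xi-\zeta_1\sin\xi,$$
and
$$\mathcal M_\Theta\mathcal R\Theta_\xi=-(2\cos2\xi-\zeta\sin\xi)(\sin2\xi+\zeta_1\cos\xi)+\lambda\zeta'\zeta_1'\sin\xi\cos\xi.$$
In this expression, the coefficient of $\sin2\xi$ is $\frac12(\zeta\zeta_1+\lambda\zeta'\zeta_1')$ and that of $\cos\xi$ is $\frac12\zeta-\zeta_1$. Use $[\zeta\zeta_2]=[\zeta\zeta_1]-\lambda[\zeta'\zeta_1']$ and $\zeta-\zeta_2=(1+\lambda)\mathsf N\zeta_1$ to obtain
$$J_*=\tfrac14[\zeta\zeta_1+\lambda\zeta'\zeta_1']+\tfrac12\big[\zeta_2(\tfrac12\zeta-\zeta_1)\big]=\tfrac12[\zeta_1(\zeta-\zeta_2)]=\frac{1+\lambda}2\big[(\zeta_1')^2\big].$$
This is positive because $\lambda>-1$ and $\zeta_1$ is not constant. ∎

### B.3 The Range $\beta<1/2$

As a function of $z$, $\Theta$ is a sum of three plane waves with frequencies $O(1/\sigma)$. The map $U\mapsto U_t$ sends $\cos(k\cdot z/a+\alpha)$ to $e^{-\sigma^2|k|^2/(2a^2)}\cos(k\cdot z+\alpha)$. Hence there is a trigonometric polynomial $\Theta^t$ with
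$$\mathbb E\,\Theta^t(az+\sigma Z)=\Theta(\xi,u),\qquad|\Theta^t|\lesssim1,\qquad|\nabla\Theta^t|\lesssim1/\sigma.$$

**Lemma B.2.** *Let $1/3\le\beta<1/2$ and $\delta=c_0\sigma^\beta$, with $c_0>0$ small and fixed. Let $U^\circ\in C_b^\infty$ satisfy $1/K\le U^\circ\le K$, and take $U=U^\circ(1+\delta\Theta^t)$. For small $t$,*
$$\mathrm{TV}(\rho_t^x,\pi_0)\ge c_1\sigma^{3\beta-1}-C(U^\circ)\,\sigma^\beta,$$
*where $c_1>0$ does not depend on $U^\circ$. The same bound holds for $\pi_t$.*

*Proof.* In this proof, $O(\cdot)$ may depend on $U^\circ$ and $c_0$. Let $\pi^\circ\propto\varphi\,U^\circ(\cdot,y_o)$. Both $\pi_0$ and $\pi_t$ are within $O(\delta)$ of $\pi^\circ$.

We have
$$U_t=U_t^\circ(1+\delta\Theta)+\delta\operatorname{Cov}\big(U^\circ(az+\sigma Z),\Theta^t(az+\sigma Z)\big).$$
The first argument of the covariance has standard deviation $O(\sigma)$, and so does its gradient. Thus the covariance is $O(\sigma)$ and its gradient is $O(1)$. It follows that
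$$\nabla f_t=\nabla_zQ+\nabla\log U_t^\circ+O(\delta).$$
Also $\partial_x\log U^\circ_t(x,y)=\partial_x\log U^\circ(x,y_o)+O(\sigma(1+|x|+|u|))$.

By (2), the generator of (1) is
$$\mathcal L=\varepsilon^{-2}(\mathcal L_0+\mathcal M_Q)+\big(-x+\partial_x\log U_t^\circ+O(\delta)\big)\partial_x+O(1)\,\partial_y.$$
Set $X=x+\varepsilon\theta(\xi,u)$ and $J=J_*\delta^3/\varepsilon\asymp\sigma^{3\beta-1}$. Since $\beta\ge1/3$, $J$ is bounded and $\delta^4/\varepsilon=O(\delta)$. Lemma B.1 gives
$$\mathcal LX=J+(\log\pi^\circ)'(X)+O\big(\delta(1+|X|+|u|)\big),\qquad|\nabla X|^2=1+O(\delta).$$

Fix $\psi\in C_c^\infty(\mathbb R)$ with $\int\psi=1$. Let $\Phi'=\psi/\pi^\circ$ and $\Gamma=(\psi'+J\psi)/\pi^\circ$. Since $\psi$ has compact support and $\Gamma$ is Lipschitz,
$$\mathcal L\big(\Phi(X)\big)=\Phi'(X)\mathcal LX+\Phi''(X)|\nabla X|^2=\Gamma(x)+O\big(\delta(1+|u|)\big).$$
The left side has mean zero under $\rho_t$. Also $\varepsilon^2\mathcal L(u^2)\le-u^2+O(1)$, so $\int u^2\,d\rho_t=O(1)$. Therefore
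$$\int\Gamma\,d\rho_t^x=O(\delta),\qquad\text{whereas}\qquad\int\Gamma\,d\pi^\circ=J.$$
Since $\pi^\circ\ge\varphi/K^2$, the norm $\|\Gamma\|_\infty$ is bounded independently of $U^\circ$. The lemma follows. ∎

Take $U^\circ=1$. For small $c_0$ the resulting density lies in $\mathcal P_\beta(K)$, and $\sigma^\beta=o(\sigma^{3\beta-1})$. This proves the lower bound in (a) for $1/3\le\beta<1/2$. For $\beta<1/3$, use $\mathcal P_{1/3}(K)\subset\mathcal P_\beta(K)$.

### B.4 A Single Density at $\beta=1/3$

Write $e_t(U)=\mathrm{TV}(\rho_t^x,\pi_0)$. For fixed $t$, this is lower semicontinuous under uniform convergence of continuous factors with values in $[1/K,K]$. To see this, note that the drifts (2) converge uniformly, and the stationary laws have bounded second moments. Every weak limit point is stationary for the limiting drift, so the stationary laws converge weakly by uniqueness. The targets converge in total variation, and total variation is weakly lower semicontinuous.

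Set $U^{(0)}=1$ and
$$U^{(n)}=U^{(n-1)}\big(1+c_0\sigma_n^{1/3}\Theta^{t_n}\big),$$
where $\sigma_n$ is the noise level at $t_n$ and $\sigma_{n+1}\le\sigma_n/8$. The logarithm of the $n$th factor is bounded by $Cc_0\sigma_n^{1/3}$ and has Lipschitz constant at most $Cc_0\sigma_n^{-2/3}$. Moreover,
$$\sum_n\min\{\sigma_n^{1/3},\,s\,\sigma_n^{-2/3}\}\lesssim s^{1/3}\qquad(s>0).$$
So for small $c_0$, all the $U^{(n)}$ and their uniform limit $U$ define members of $\mathcal P_{1/3}(K)$.

Choose the $t_n$ inductively. Lemma B.2 with $U^\circ=U^{(n-1)}$ gives $e_{t_n}(U^{(n)})\ge c_1/2$ once $t_n$ is small enough. By lower semicontinuity, $e_{t_n}\ge c_1/4$ on a uniform neighbourhood of $U^{(n)}$. Since $\|U-U^{(n)}\|_\infty\lesssim\sigma_{n+1}^{1/3}$, we can require $t_{n+1}$ to be so small that $U$ lies in that neighbourhood. Then $e_{t_n}(U)\ge c_1/4$ for every $n$. This proves (c) and completes the proof of Theorem 4.1. ∎

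## Appendix C. The Stationary Law for Lipschitz Scores

Write $I(\rho\mid\mu)=\int|\nabla\log(\rho/\mu)|^2\,d\rho$. We use two known facts.

**Projection** (Bogachev and Röckner, 1995). Suppose a probability measure $\rho$ satisfies $\int(\Delta\psi+B\cdot\nabla\psi)\,d\rho=0$ for all $\psi\in C_c^\infty$, with $B\in L^2(\rho)$. Then $\rho$ has a density whose square root is in $H^1$, and $\nabla\log\rho$ is the orthogonal projection of $B$ onto the closure of $\{\nabla\psi:\psi\in C_c^\infty\}$ in $L^2(\rho)$.

If $\log\mu\in C^1$ and $\nabla\log\mu\in L^2(\rho)$, truncation and cutoff place $\nabla\log\mu$ in that closure. Hence, with $v=B-\nabla\log\mu$,
$$I(\rho\mid\mu)=\int v\cdot\nabla\log(\rho/\mu)\,d\rho\le\int|v|^2\,d\rho. \tag{17}$$

**Strong log-concavity** (Bakry et al., 2014). A $\Lambda$-strongly log-concave law has covariance at most $\Lambda^{-1}$ times the identity. It satisfies $\mathrm{KL}\le I/(2\Lambda)$ and $W_2^2\le I/\Lambda^2$.

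**The conditional laws.** Write $\rho=\rho_t$. Each $\hat\mu(\cdot\mid x)$ is $\Lambda$-strongly log-concave with $\Lambda=(1+\lambda)/(2\sigma^2)$. The density $\hat\nu$ is normalizable by the inequality $(\mathbb E\,p_t^{-\lambda})^{-1/\lambda}\le\mathbb E\,p_t$, where the average is over $y\sim\mathcal N(ay_o,\sigma^2I/(1+\lambda))$.

Let $\bar s(x)=\int s_x\,\hat\mu(dy\mid x)$, which grows at most linearly. Differentiation gives $\nabla\log\hat\nu=\bar s$. It also shows that the drift of (1) minus $\nabla\log\hat\mu$ is
$$v=\big((1+\lambda)(s_x-\bar s),\,0\big).$$

Split $I(\rho\mid\hat\mu)=I_x+I_y$ according to the two gradients, and put
$$\mathcal D=\int|s_x-\bar s|^2\,d\rho,\qquad\mathcal W^2=\int W_2^2\big(\rho(\cdot\mid x),\hat\mu(\cdot\mid x)\big)\,d\rho^x.$$
By (17), $I_x+I_y\le(1+\lambda)\sqrt{\mathcal DI_x}$. Therefore
$$I_y\le\tfrac14(1+\lambda)^2\mathcal D,\qquad\mathcal W^2\le I_y/\Lambda^2\le\sigma^4\mathcal D.$$
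The variance of $s_x$ under $\hat\mu(\cdot\mid x)$ is at most $L^2d_y/\Lambda$. Coupling the conditional laws optimally gives
$$\sqrt{\mathcal D}\le L\sqrt{d_y/\Lambda}+L\mathcal W\le L\sqrt{d_y/\Lambda}+\tfrac12\sqrt{\mathcal D}.$$
Thus $\mathcal D\le8L^2d_y\sigma^2/(1+\lambda)$. The mean conditional relative entropy is at most $I_y/(2\Lambda)\le2L^2d_y\sigma^4$. Pinsker's inequality and the triangle inequality give the joint bound.

**The marginal.** The law $\rho^x$ satisfies the stationary equation with drift $\mathbb E_\rho[s_x\mid x]$. By (17),
$$I(\rho^x\mid\hat\nu)\le L^2\mathcal W^2\le\frac{8L^4d_y\sigma^6}{1+\lambda}.$$
With $H=d\rho^x/d\hat\nu$, the Hellinger bound and the Poincaré inequality give
$$\mathrm{TV}(\rho^x,\hat\nu)^2\le\operatorname{Var}_{\hat\nu}\sqrt H\le\tfrac14C_P\,I(\rho^x\mid\hat\nu).$$
This is the marginal bound.

**Comparison with $\pi_0$.** Suppose $\|\nabla^2\psi\|_{\rm op}\le L'$ and $L's^2\le1/2$. Integrating the quadratic upper and lower Taylor bounds gives
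$$\big|\log\mathbb E\,e^{\psi(z+sZ)}-\psi(z)\big|\le Cs^2\big(1+|\nabla\psi(z)|^2\big).$$
Apply this first to $\log p_0$, using $p_t(z)=a^{-d_x-d_y}\,\mathbb E\,p_0((z+\sigma Z)/a)$. We get
$$\log p_t(z)=\log p_0(z)+O\big(\sigma^2(1+|z|^2)\big).$$
Together with the Hessian bound, this gives $|\nabla\log p_t(z)|\le C(1+|z|)$ uniformly in small $t$.

Apply it next to $-\lambda\log p_t(x,\cdot)$ at $ay_o$, with $s^2=\sigma^2/(1+\lambda)$. The result is
$$\hat\nu(x)\propto\pi_0(x)\exp\big(O(\sigma^2(1+|x|^2))\big).$$
Since $\pi_0$ is sub-Gaussian, $\mathrm{TV}(\hat\nu,\pi_0)=O(\sigma^2)$. This proves Theorem 4.2. ∎

## Appendix D. Extrapolation and Its Optimality

**Upper bound.** The weights in (4) sum to one. So (4) is reversible with stationary law
$$\tilde\pi\propto\varphi\,e^{\tilde f(\cdot,y_o)},\qquad\tilde f=\sum_{j=1}^k(-1)^{j-1}\binom kjf_{jt}.$$
Since $|\tilde f|\le2^k\log K$, the ratio $\tilde\pi/\varphi$ is bounded above and below. Hence $\tilde\pi$ has a Poincaré constant independent of $t$, and the law at time $\tau$ is within $Ce^{-c\tau}$ of $\tilde\pi$.

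For $s>0$,
$$\partial_sf_s=\tfrac12\big(\Delta f_s+|\nabla f_s|^2-z\cdot\nabla f_s\big).$$
By induction, $\partial_s^kf_s$ is a finite sum of products of spatial derivatives of $f_s$. Each product has total order at most $2k$ and a polynomial coefficient of degree at most $k$. By (5) and $2k>\beta$,
$$|\partial_s^kf_s(z)|\lesssim s^{\beta/2-k}(1+|z|)^k.$$
Up to sign, $f_0-\tilde f$ is the $k$th forward difference of $s\mapsto f_s$ at zero with step $t$. Write this difference as an iterated integral, first from a positive base point and then at zero by continuity. This gives
$$|f_0(z)-\tilde f(z)|\lesssim(1+|z|)^k\int_{[0,t]^k}(s_1+\dots+s_k)^{\beta/2-k}\,ds\lesssim\sigma^\beta(1+|z|)^k.$$
Both functions are bounded, so $\mathrm{TV}(\tilde\pi,\pi_0)\lesssim\sigma^\beta$.

**Lower bound.** Let $\ell=\sigma/\sqrt{(2n+4)\log(1/\sigma)}$ and
$$U^\pm=1\pm c_0\ell^\beta\sin x_1\,\cos\frac{y_1-y_{o,1}}\ell.$$
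For small $c_0$, both factors define members of $\mathcal P_\beta(K)$. Their conditional laws at $y_o$ are at total variation distance at least $c\ell^\beta$.

For every $t'\ge t$,
$$|\nabla\log U^\pm_{t'}|\lesssim\ell^{-1}e^{-\sigma^2/(2\ell^2)}=\ell^{-1}\sigma^{n+2}=o(\sigma^n).$$
So the score estimate $-z$ is admissible for both densities. Given this estimate, the sampler has the same output law in the two cases. Its error is therefore at least $c\ell^\beta/2$ in one of them. This proves Theorem 4.3. ∎
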